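# Asymptotically Sharp Collapse Thresholds for Bayesian SO(d) Sheaf Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian sheaf neural network draws its restriction maps independently from a variational posterior. We study what this independence costs when the maps lie in $SO(d)$, $d\ge3$, and the prior is uniform. Fix the network weights, and suppose that the log-likelihood is $\Lambda$-Lipschitz in the transport across each edge. We prove that, below a threshold value of $\Lambda$, the evidence lower bound is maximized exactly at the prior, on every graph and for any labels. The largest threshold valid for all such log-likelihoods is $(1+o(1))d$ for arbitrary factors, and $(1+o(1))d^{3/2}$ for the Cayley factors of Gillespie et al. A better family of factors can therefore lower the threshold by a factor of at most $(1+o(1))\sqrt d$, whereas coupling the two maps on each edge removes it. The main tool is an identity expressing the score of a product of independent rotations through the Lie bracket of their scores. It yields a multiplicative Fisher information inequality and a transport inequality with an asymptotically optimal constant.

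**Keywords:** Cellular sheaf, variational inference, posterior collapse, Cayley distribution, transport inequality.

## 1 Introduction

Sheaf neural networks pass messages through linear maps attached to the incident node-edge pairs of a graph [2, 3]. Gillespie, Bou Hamdan, Schizas, Boothe and Maroulas [1] treat these restriction maps as latent variables and train the resulting Bayesian sheaf neural network (BSNN) by maximizing an evidence lower bound (ELBO). They assume that the variational posterior factorizes over node-edge pairs. For rotations, they take a uniform prior and introduce Cayley distributions as the factors.

The network sees the two rotations $A,B$ on an edge only through $A^{\mathsf T}B$. This product is uniform whenever either factor is uniform. A factorized posterior must therefore move both factors to affect the network. It pays for the sum of the two changes, and receives something like their product. In this paper we quantify that imbalance, and so determine how far the construction of [1] can be improved by choosing other factors.

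**The paper makes three contributions.** All concern $SO(d)$ with $d\ge3$ and the uniform prior.

1. We find the **collapse thresholds** for Lipschitz log-likelihoods. For arbitrary factors the threshold lies between $(d-2)/\sqrt2$ and $d$, and is asymptotic to $d$. For Cayley factors it is asymptotic to $d^{3/2}$. Below the threshold, the prior is the unique global maximizer of the ELBO.
2. We prove a **bracket identity for scores**. It leads to the inequality
$$\mathcal W_2(AB,\text{uniform})\le\frac{2+o(1)}{d}\sqrt{D(A)D(B)}$$
for all independent rotations $A,B$, where $D$ is the Kullback-Leibler (KL) divergence from the uniform distribution. The constant $2$ cannot be reduced.
3. We show that **one Cayley distribution per edge** has no positive threshold. For large $d$, we give an example in which it improves on every factorized Cayley posterior by $d^2/10$ nats per edge.

### 1.1 Related Work

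Sheaf neural networks originate in [2], and the layers used here are those of [3]. The theoretical results of [1] concern linear separation and the Cayley distributions. That paper acknowledges that factorization restricts the variational family, but does not estimate the loss.

Factorized posteriors are known to prune units [4], to approach the prior in certain wide networks [5], and to suffer from invariances of the likelihood [6]. The closest analogue of our result is due to Nakajima et al. [7], who show that variational matrix factorization discards components below an explicit threshold. Their model has a Gaussian prior and likelihood. Here the likelihood is arbitrary apart from its Lipschitz constant.

On the probabilistic side, Stam's inequality [8] can be proved by writing the score of a sum as a conditional expectation of the score of one summand. Chirikjian [9] carries Fisher information inequalities of this kind over to Lie groups, and [10] studies entropy power inequalities for sums on compact groups. Our identity is bilinear in the two scores and depends on noncommutativity.

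Multiplicative bounds for convolutions in $L^2$ come from quasirandomness [11, 12], and we use one of them. The closest work on $SO(d)$ is by Ellis, Kindler, Lifshitz and Minzer [13]. For large $d$, they show that averaging over a symmetric set of measure $\alpha\ge e^{-cd}$ has nontrivial spectrum of size $O(\sqrt{\log(1/\alpha)/d})$. This already suggests the order $1/d$ in our transport inequality, and our extremal example is an infinitesimal version of their sets $\{g:g_{11}>t\}$. Their hypercontractive estimates have unspecified constants. The bracket identity gives an explicit constant for every $d\ge3$ and the optimal one as $d\to\infty$. To pass from Fisher information to transport, we use the heat flow method of Otto and Villani [14].

### 1.2 Overview

Section 2 fixes notation and recalls standard facts. Section 3 states the thresholds, the inequalities behind them, and their consequences for BSNNs. Section 4 gives examples and the edgewise posterior, and Section 5 lists open questions. The proofs are in the appendices.

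## 2 Preliminaries

### 2.1 Rotation Sheaves

**Definition 1.** A *rotation sheaf* on a finite graph without isolated nodes assigns a matrix $\mathcal F_{u\trianglelefteq e}\in SO(d)$ to each incident pair. The *transport* across $e=uv$ is $P_{uv}=\mathcal F_{u\trianglelefteq e}^{\mathsf T}\mathcal F_{v\trianglelefteq e}$.

Write $n_u$ for the degree of $u$. The normalized sheaf Laplacian acts on features $Y_u\in\mathbb R^{d\times f}$ by
$$(\Delta_{\mathcal F}Y)_u=Y_u-\sum_{v\sim u}(n_un_v)^{-1/2}P_{uv}Y_v .$$
A BSNN samples one sheaf for each of its $L$ layers and computes
$$X_{t+1}=X_t-\sigma\big(\Delta_{\mathcal F_t}(I\otimes W_{t,1})X_tW_{t,2}\big).\tag{1}$$
An affine map and a softmax then give class probabilities at each node. The output depends on the sheaves only through their transports.

### 2.2 Geometry of $SO(d)$

Throughout, $d\ge3$, $N=d(d-1)/2$, and $\mu$ is the uniform probability measure on $SO(d)$. Densities are taken with respect to $\mu$. Schur orthogonality gives $\int g_{ij}g_{kl}\,d\mu=\delta_{ik}\delta_{jl}/d$.

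On the skew-symmetric matrices $\mathfrak{so}(d)$ we use $\langle\xi,\eta\rangle=\frac12\operatorname{tr}\xi^{\mathsf T}\eta$, with norm $|\cdot|$. In the resulting bi-invariant metric, a plane rotation through $\theta\in[0,\pi]$ has distance $\theta$ from $I$. The diameter is $\pi\sqrt{\lfloor d/2\rfloor}$. The function $g_{11}$ is $1$-Lipschitz and $\operatorname{tr}g$ is $\sqrt{2d}$-Lipschitz. We write $\mathcal W_1\le\mathcal W_2$ for the Wasserstein distances.

The matrices $e_ie_j^{\mathsf T}-e_je_i^{\mathsf T}$, $i<j$, form an orthonormal basis $(E_a)$, and
$$\sum_aE_a^2=-(d-1)I,\qquad\sum_a|[E_a,\xi]|^2=2(d-2)|\xi|^2,\qquad|[\xi,\eta]|^2\le2|\xi|^2|\eta|^2.\tag{2}$$
For the last bound, let $\xi$ have eigenvalues $\pm i\theta_j$, so that $|\xi|^2=\sum\theta_j^2$. The nonzero eigenvalues of the skew-adjoint map $[\xi,\cdot]$ have modulus $|\theta_j|$ or $|\theta_j\pm\theta_k|$ with $j\ne k$.

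### 2.3 Entropy and Fisher Information

Let $D(p)=\int p\log p\,d\mu$. We apply $D$ and $\mathcal W_i$ to random variables through their laws. If $A\sim p$ and $B\sim q$ are independent, then $AB$ has density $p*q(z)=\int p(x)q(x^{\mathsf T}z)\,d\mu(x)$. Convexity and translation invariance give
$$D(p*q)\le\min\{D(p),D(q)\}.\tag{3}$$

**Definition 2.** Put $\partial_\xi f(g)=\frac{d}{dt}f(e^{t\xi}g)|_{t=0}$. The *score* of a smooth positive density $p$ is the function $S_p$ with values in $\mathfrak{so}(d)$ such that $\langle S_p,\xi\rangle=\partial_\xi\log p$. The *right score* is $\tilde S_p(g)=g^{\mathsf T}S_p(g)g$. The *Fisher information* is $\mathcal I(p)=\int|S_p|^2p\,d\mu$.

Let $k_t$ be the heat kernel of $\sum_a\partial_{E_a}^2$, and put $p_t=p*k_t=k_t*p$. Then $p_t*q_t=(p*q)_{2t}$. We use the standard facts
$$\int_0^\infty\mathcal I(p_t)\,dt=D(p),\qquad\mathcal W_2(p_s,p_t)\le\int_s^t\sqrt{\mathcal I(p_r)}\,dr\quad(0\le s<t\le\infty),\tag{4}$$
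$$\mathcal I(p_t)\le e^{-(d-2)t}\mathcal I(p),\qquad\mathcal I(k_t)\le\frac N{2t}.\tag{5}$$
See [14, 15] for (4). The Ricci curvature is $(d-2)/2$, so the bounds in (5) follow from the Bakry-Émery theorem [15] and the integrated Li-Yau inequality [16].

**Remark 1.** Call $q$ *isotropic* if it is invariant under conjugation by $O(d)$. Heat kernels are isotropic, and the heat flow preserves isotropy. Since $O(d)$ acts irreducibly on $\mathfrak{so}(d)$, a smooth positive isotropic density satisfies $\int\langle S_q,\xi\rangle^2q\,d\mu=\mathcal I(q)|\xi|^2/N$.

### 2.4 Cayley Distributions

For $0\le\kappa<1$, put $T_\kappa(U)=(U+\kappa I)(I+\kappa U)^{-1}$. Simplifying the Cayley transforms in [1] shows that their distribution $\mathcal C_d(M,\kappa)$ is the law of $T_\kappa(U)M$, where $U\sim\mu$ and $M\in SO(d)$. By [1, Theorem 1], the density of $T_\kappa(U)$ is
$$c_\kappa(P)=(1-\kappa^2)^N\det(I-\kappa P)^{1-d}.\tag{6}$$
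It is isotropic and invariant under transposition.

## 3 Collapse of Factorized Posteriors

### 3.1 Problem Statement

Let $J$ be the set of layer-edge pairs. Each $j\in J$ carries two restriction maps $A_j,B_j$ and a transport $P_j=A_j^{\mathsf T}B_j$. Under the prior $\pi$, all restriction maps are independent and uniform.

For fixed weights and data, the log-likelihood is a function $\ell$ of $(P_j)_{j\in J}$. Let $\operatorname{Lip}_j(\ell)$ be its Lipschitz constant in $P_j$, uniformly in the other transports, and let $\operatorname{Lip}(\ell)=\max_j\operatorname{Lip}_j(\ell)$. The objective with KL weight $\lambda>0$ is
$$\mathcal L_\lambda(Q)=\mathbb E_Q\,\ell-\lambda\,\mathrm{KL}(Q\|\pi).$$
The ELBO is $\mathcal L_1$. We consider only posteriors with finite KL divergence.

**Definition 3.** Let $\mathcal Q$ be a family of distributions on $SO(d)$ containing $\mu$. A posterior is *$\mathcal Q$-factorized* if all restriction maps are independent with laws in $\mathcal Q$. The *collapse threshold* $\Lambda(\mathcal Q)$ is the supremum of the numbers $\Lambda$ with the following property: for every finite $J$ and every function $\ell$ with $\operatorname{Lip}(\ell)\le\Lambda$, the prior maximizes $\mathcal L_1$ among $\mathcal Q$-factorized posteriors.

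We write $\Lambda_d^{\rm all}$ for the threshold of the family of all distributions, and $\Lambda_d^{\rm Cay}$ for that of the Cayley family.

**Theorem 1.** For every $d\ge3$,
$$\frac{d-2}{\sqrt2}\le\Lambda_d^{\rm all}\le d,\qquad\frac12\sqrt{d(d-1)(d-2)}\le\Lambda_d^{\rm Cay}\le\sqrt2\,d^{3/2}.$$
Moreover, as $d\to\infty$,
$$\Lambda_d^{\rm all}=(1+o(1))\,d,\qquad\Lambda_d^{\rm Cay}=(1+o(1))\,d^{3/2}.$$

Appendix C contains the proof. The next proposition reduces the theorem to a question about one edge, and describes what happens below the threshold.

**Proposition 1.** We have
$$\frac1{\Lambda(\mathcal Q)}=\sup\frac{\mathcal W_1(A^{\mathsf T}B,\mu)}{D(A)+D(B)},\tag{7}$$
where $A,B$ range over independent rotations with laws in $\mathcal Q$ and $0<D(A)+D(B)<\infty$. Every $\mathcal Q$-factorized posterior satisfies
$$\mathcal L_\lambda(Q)\le\mathcal L_\lambda(\pi)-\sum_{j\in J}\Big(\lambda-\frac{\operatorname{Lip}_j(\ell)}{\Lambda(\mathcal Q)}\Big)\big(D(A_j)+D(B_j)\big).\tag{8}$$
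In particular, the prior is the unique maximizer if $\operatorname{Lip}(\ell)<\lambda\Lambda(\mathcal Q)$.

This is proved in Appendix A.

**Remark 2.** In [1] the factors are produced by a shared perceptron and are the same in every layer. This only restricts the available posteriors, so (8) still holds. If the KL term is charged once for all $L$ layers, replace $\lambda$ by $\lambda/L$.

**Remark 3.** The existence of some positive threshold is elementary. Young's and Pinsker's inequalities give $\|p*q-1\|_1\le2\sqrt{D(p)D(q)}$, and hence $\Lambda(\mathcal Q)\ge2/\operatorname{diam}SO(d)$. This also covers $d=2$, but it decreases like $d^{-1/2}$.

### 3.2 Products of Independent Rotations

The lower bounds start from an exact formula.

**Theorem 2.** Let $p,q$ be smooth positive densities on $SO(d)$, $d\ge3$. Let $A\sim p$ and $B\sim q$ be independent, and put $Z=AB$. Then
$$S_{p*q}(Z)=\frac1{d-2}\,\mathbb E\Big(\big[S_p(A),\,AS_q(B)A^{\mathsf T}\big]\ \Big|\ Z\Big).\tag{9}$$
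Consequently,
$$\mathcal I(p*q)\le\frac{\mathbb E\,\big|[\tilde S_p(A),S_q(B)]\big|^2}{(d-2)^2}\le\frac{2\,\mathcal I(p)\,\mathcal I(q)}{(d-2)^2}.\tag{10}$$

The reason is that every first derivative on $SO(d)$ is a sum of commutators of derivatives. In a convolution, one derivative from each commutator can be placed on each factor.

Integrating (10) along the heat flow gives a transport inequality. To reach its optimal constant, we treat very small times with the following cruder estimate.

**Proposition 2.** There is an absolute constant $c_0$ such that, for all $d\ge3$ and all densities of finite entropy,
$$D(p*q)\le\frac{c_0}{\log d}\,D(p)D(q).$$

**Theorem 3.** Let $\gamma_d$ be the least constant such that
$$\mathcal W_2(p*q,\mu)\le\gamma_d\sqrt{D(p)D(q)}$$
for all densities of finite entropy on $SO(d)$, $d\ge3$. Then
$$\frac2d\le\gamma_d\le\frac{2\sqrt2}{d-2},\qquad\lim_{d\to\infty}d\gamma_d=2.$$
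If $q$ is isotropic, the inequality holds with the constant $4/\sqrt{d(d-1)(d-2)}$.

These three results are proved in Appendix B.

**Remark 4.** Talagrand's inequality and (3) give $\mathcal W_2(p*q,\mu)^2\le4\min\{D(p),D(q)\}/(d-2)$. This cannot produce a threshold, because the square root of a small entropy is much larger than the entropy itself.

### 3.3 Consequences for the Architecture

**Case 1: Bounded weights.** The Lipschitz constant has a bound that does not involve the number of nodes or labels.

**Proposition 3.** In (1), let $\sigma$ act entrywise, be $1$-Lipschitz and fix $0$, as the ELU does. Suppose that $\|(X_0)_u\|_F\le R$ for every node, that the minimum degree is $n_{\min}$, and that the readout matrix is $W$. Using operator norms, put
$$\Gamma=R\,\|W\|\prod_t\big(1+2\|W_{t,1}\|\|W_{t,2}\|\big).$$
Then $\operatorname{Lip}(\ell)\le\sqrt2\,\Gamma/n_{\min}$ for any set of labels. Hence, if $2\Gamma<\lambda(d-2)n_{\min}$, the prior is the unique maximizer of $\mathcal L_\lambda$ among all factorized posteriors.

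**Case 2: Arbitrary weights.** Large weights escape Proposition 3, but depth imposes another limit. With $m$ labels and $C$ classes, a zero readout together with the prior attains $\mathcal L_\lambda=-m\log C$.

**Proposition 4.** Suppose that the $L$ sheaves are independent samples from one factorized distribution, and that $\mathcal L_\lambda\ge-m\log C$. Whatever the weights, the KL divergence of the joint law of the $L$ Laplacians from their prior law is at most
$$\frac{c_0\,(m\log C)^2}{4\lambda^2L\log d}.$$

For the ELBO with fixed data, this tends to zero as $L\to\infty$. Both propositions are proved in Appendix D.

## 4 Examples and an Edgewise Posterior

### 4.1 A One-Layer Network

Take a single edge $uv$ with transport $P$, and let $f=d$. Set $X_u=2I$, $X_v=I$ and $W_1=W_2=I$, and use the ELU. Since $2-P_{ii}>0$, the diagonal entries of the output at $u$ are exactly $P_{ii}$.

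Label only $u$, with two classes. For $\phi(P)=P_{11}$ or $\phi(P)=\operatorname{tr}P$, an affine readout gives
$$\ell=-\log\big(1+e^{\,b-\beta\phi(P)}\big).$$
Here $\operatorname{Lip}(\ell)\le\beta\operatorname{Lip}(\phi)$, and $\ell+b\to\beta\phi$ uniformly as $b\to\infty$. These two functions $\phi$ give the upper bounds $d$ and $\sqrt2d^{3/2}$ in Theorem 1, so those bounds remain valid if Definition 3 is restricted to BSNN likelihoods. For the leading constant $1$ in the Cayley threshold we use a truncated trace, which we do not realize as a network.

### 4.2 One Distribution per Edge

Call a posterior *edgewise* if $B_j=A_jP_j$, where all the $A_j$ and $P_j$ are independent and each $A_j$ is uniform. Its KL divergence from $\pi$ is $\sum_jD(P_j)$, and only the $P_j$ need to be sampled. We call it *edgewise Cayley* if every $P_j$ has a Cayley distribution.

**Proposition 5.** Let $d\ge3$, and let $\ell$ be Lipschitz.

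1. For every factorized posterior there is an edgewise posterior with the same law of Laplacians and at most half the KL divergence.
2. If the matrix $\mathbb E_\pi[\ell P_j]$ is nonzero for some $j$, then for every $\lambda>0$ some edgewise Cayley posterior has larger $\mathcal L_\lambda$ than the prior.
3. Let $\ell=\frac d2\sum_j\operatorname{tr}P_j+\text{const}$, with $d$ sufficiently large. The prior uniquely maximizes the ELBO among Cayley-factorized posteriors, while an edgewise Cayley posterior exceeds its value by at least $d^2|J|/10$.

The proof is in Appendix D. Part 2 holds however small $\operatorname{Lip}(\ell)$ is, so the edgewise family has threshold zero.

## 5 Conclusion and Future Directions

For rotation sheaves with a uniform prior, factorized inference returns the prior unless the likelihood is sufficiently sensitive to some edge. The threshold is asymptotic to $d^{3/2}$ for Cayley factors and to $d$ for unrestricted factors. Applying the sampler of [1] once per edge removes this obstruction.

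The thresholds concern global optima at fixed weights. They do not show that the trained models of [1] collapse, since those use small stalks, an annealed KL weight and graphs with low-degree nodes. We have not determined the exact thresholds for fixed $d$. It would also be useful to treat diagonal and general linear maps, and to test the edgewise posterior experimentally.

## Appendix A: Proof of Proposition 1

Let $w$ be the supremum in (7). The transports are independent under a factorized posterior. Replacing them one at a time by uniform rotations gives
$$\mathbb E_Q\ell-\mathbb E_\pi\ell\le\sum_j\operatorname{Lip}_j(\ell)\,\mathcal W_1(P_j,\mu)\le w\sum_j\operatorname{Lip}_j(\ell)\big(D(A_j)+D(B_j)\big).$$
Since $\mathrm{KL}(Q\|\pi)=\sum_j(D(A_j)+D(B_j))$, we get $\Lambda(\mathcal Q)\ge1/w$.

If $\Lambda>1/w$, choose $A,B$ with $\Lambda\mathcal W_1(A^{\mathsf T}B,\mu)>D(A)+D(B)$. Let $\phi$ be a $1$-Lipschitz function attaining this distance in Kantorovich duality. On a single edge with $\ell=\Lambda\phi+\text{const}$, this pair beats the prior. Thus $\Lambda(\mathcal Q)=1/w$, and the display gives (8). ∎

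## Appendix B: Section 3.2 Proofs

**Proof of Theorem 2.** Put $h=p*q$ and fix $z$. Invariance of $\mu$ gives
$$h(e^{s\xi}e^{t\eta}z)=\int p(e^{s\xi}x)\,q\big(e^{t\,x^{\mathsf T}\eta x}\,x^{\mathsf T}z\big)\,d\mu(x).$$
Let $H(\xi,\eta)$ be the mixed derivative at $s=t=0$. Given $Z=z$, the density of $A$ is $p(x)q(x^{\mathsf T}z)/h(z)$. Hence
$$H(\xi,\eta)=h(z)\,\mathbb E\big(\langle S_p(A),\xi\rangle\,\langle AS_q(B)A^{\mathsf T},\eta\rangle\mid Z=z\big).\tag{11}$$

Extend $h$ smoothly to nearby matrices. Then $H(\xi,\eta)=h''(z)(\xi z,\eta z)+h'(z)(\xi\eta z)$, so
$$H(\xi,\eta)-H(\eta,\xi)=h(z)\langle S_h(z),[\xi,\eta]\rangle.$$
Polarizing the second identity in (2) gives $\sum_{a,b}\langle\zeta,[E_a,E_b]\rangle[E_a,E_b]=2(d-2)\zeta$. By antisymmetry of the bracket,
$$\sum_{a,b}H(E_a,E_b)\,[E_a,E_b]=(d-2)\,h(z)S_h(z).$$
Evaluating the left side with (11) proves (9). Conditional Jensen, conjugation by $A^{\mathsf T}$ and (2) then give (10). ∎

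**Proof of Proposition 2.** Put $\varphi(x)=x\log x-x+1\ge0$, so that $D(p)=\int\varphi(p)\,d\mu$. Let $T=e^2d^{1/4}$ and $\tau=\log T-1$. Then $\varphi(x)\ge\tau x$ for $x\ge T$, and $\varphi(x)\ge(x-1)^2/(2T)$ for $0\le x\le T$.

If either entropy is at least $\tau/2$, then (3) gives $D(p*q)\le2D(p)D(q)/\tau$. Otherwise, set
$$\epsilon_p=\int(p-T)_+\,d\mu\le\frac{D(p)}\tau\le\frac12,\qquad\bar p=\frac{\min(p,T)}{1-\epsilon_p}.$$
We have
$$(1-\epsilon_p)D(\bar p)+\varphi(1-\epsilon_p)=\int\varphi(\min(p,T))\,d\mu\le D(p)$$
and
$$\|\bar p-1\|_2^2\le4\int(\min(p,T)-1)^2\,d\mu\le8T\,D(p).$$
Define $\epsilon_q$ and $\bar q$ in the same way. The density $p$ is a mixture of $\bar p$ and another density with weight $\epsilon_p$, and similarly for $q$. Applying convexity and (3) twice,
$$D(p*q)\le\epsilon_pD(q)+(1-\epsilon_p)\epsilon_qD(\bar p)+D(\bar p*\bar q).$$

Every nontrivial irreducible complex representation of $SO(d)$ has dimension at least $d-1$. Plancherel's formula therefore gives the quasirandomness bound $\|u*v\|_2^2\le\|u\|_2^2\|v\|_2^2/(d-1)$ for functions of mean zero [11, 12, 13]. Since $D(h)\le\|h-1\|_2^2$ for every density $h$,
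$$D(p*q)\le\Big(\frac2\tau+\frac{64T^2}{d-1}\Big)D(p)D(q).$$
The coefficient is $O(1/\log d)$. ∎

The factor $2$ in (10) can be reduced to nearly $1$ when neither score is concentrated in a fixed direction.

**Lemma 1.** Let $\xi,\eta$ be independent random elements of $\mathfrak{so}(d)$ with $\mathbb E|\xi|^2,\mathbb E|\eta|^2\le1$. Suppose that $\mathbb E\langle\xi,\zeta\rangle^2$ and $\mathbb E\langle\eta,\zeta\rangle^2$ are at most $\delta$ for every unit $\zeta$. Then $\mathbb E|[\xi,\eta]|^2\le1+5\delta$.

*Proof.* We have $|[\xi,\eta]|^2=\operatorname{tr}\xi^2\eta^2-\operatorname{tr}\xi\eta\xi\eta$.

Work in an orthonormal eigenbasis of $\mathbb E\xi^2$. For an unordered pair $e=\{i,j\}$, put $w_e=\mathbb E\xi_{ij}^2$. Then $w_e\le\delta$ and $\sum_ew_e\le1$. Distinct pairs share at most one index, so
$$\|\mathbb E\xi^2\|_F^2=\sum_i\Big(\sum_{e\ni i}w_e\Big)^2=\sum_{e,e'}w_ew_{e'}|e\cap e'|\le1+\delta.$$
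The same bound holds for $\eta$. Hence $\mathbb E\operatorname{tr}\xi^2\eta^2\le1+\delta$.

The second-moment operator of $\xi$ on $\mathfrak{so}(d)$ has trace at most $1$ and norm at most $\delta$. Its squared Hilbert-Schmidt norm is therefore at most $\delta$, which gives $\sum_{ijkl}(\mathbb E\xi_{ij}\xi_{kl})^2\le4\delta$. The same holds for $\eta$, so Cauchy-Schwarz yields
$$|\mathbb E\operatorname{tr}\xi\eta\xi\eta|=\Big|\sum_{ijkl}\mathbb E(\xi_{ij}\xi_{kl})\,\mathbb E(\eta_{jk}\eta_{li})\Big|\le4\delta.\qquad∎$$

A short period of heat flow supplies this hypothesis.

**Lemma 2.** Let $p$ be a smooth positive density, $s>0$ and $|\zeta|=1$. Then
$$\int\langle S_{p_s},\zeta\rangle^2p_s\,d\mu\le\frac{\mathcal I(p)}{(d-2)^2s},$$
and the same holds for the right score.

*Proof.* Apply (9) with $A\sim p$ and $B\sim k_s$. By Jensen's inequality and invariance of the inner product, $(d-2)^2$ times the left side is at most
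$$\mathbb E\big\langle AS_{k_s}(B)A^{\mathsf T},[\zeta,S_p(A)]\big\rangle^2=\frac{\mathcal I(k_s)}N\,\mathbb E\big|[\zeta,S_p(A)]\big|^2\le\frac{\mathcal I(p)}s.$$
The equality is Remark 1, applied conditionally on $A$. The inequality uses (2) and (5).

For the right score, apply this to $\check p(g)=p(g^{\mathsf T})$. Transposition commutes with the heat flow, and $S_{\check p}(g^{\mathsf T})=-\tilde S_p(g)$. ∎

**Proof of Theorem 3.** Put $h=p*q$. By (4), (10) and Cauchy-Schwarz,
$$\mathcal W_2(h,\mu)\le2\int_0^\infty\sqrt{\mathcal I(p_t*q_t)}\,dt\le\frac{2\sqrt2}{d-2}\int_0^\infty\sqrt{\mathcal I(p_t)\mathcal I(q_t)}\,dt\le\frac{2\sqrt2}{d-2}\sqrt{D(p)D(q)}.$$

If $q$ is isotropic, Remark 1 and (2) evaluate the middle term of (10) and give
$$\mathcal I(p_t*q_t)\le\frac{4\,\mathcal I(p_t)\mathcal I(q_t)}{d(d-1)(d-2)}.$$
The same integration proves the isotropic bound.

For the limit, let $\epsilon=c_0/\log d$ and $s=\epsilon^{-1/2}(d-2)^{-2}$. By (4) and Proposition 2,
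$$\mathcal W_2(h,h_{2s})\le\sqrt{2sD(h)}\le\frac{\sqrt2\,\epsilon^{1/4}}{d-2}\sqrt{D(p)D(q)}.$$
For $t>0$, divide the right score of $p_{t+s}$ by $\sqrt{\mathcal I(p_t)}$ and the score of $q_{t+s}$ by $\sqrt{\mathcal I(q_t)}$. If either denominator vanishes, the next bound is trivial. Otherwise, (5) and Lemma 2 show that Lemma 1 applies with $\delta=\sqrt\epsilon$. Thus
$$\mathcal I(p_{t+s}*q_{t+s})\le\frac{1+5\sqrt\epsilon}{(d-2)^2}\,\mathcal I(p_t)\mathcal I(q_t).$$
Integrating as before bounds $\mathcal W_2(h_{2s},\mu)$. The triangle inequality then gives
$$\gamma_d\le\frac{\sqrt2\,\epsilon^{1/4}+2\sqrt{1+5\sqrt\epsilon}}{d-2}=\frac{2+o(1)}d.$$

Finally, take $p=q=1+ag_{11}$ and let $a\to0$ with $d$ fixed. Schur orthogonality gives
$$p*q=1+\frac{a^2}dg_{11},\qquad D(p)=\frac{a^2}{2d}+O(a^3),\qquad\mathcal W_1(p*q,\mu)\ge\int g_{11}\,(p*q)\,d\mu=\frac{a^2}{d^2}.\tag{12}$$
Hence $\gamma_d\ge2/d$. ∎

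## Appendix C: Proof of Theorem 1

**Arbitrary factors.** Transposition preserves $D$, and $2\sqrt{xy}\le x+y$. Thus (7) gives $\Lambda_d^{\rm all}\ge2/\gamma_d$. The density in (12) is invariant under transposition, so (7) also gives $\Lambda_d^{\rm all}\le d$. Theorem 3 completes this case.

**Cayley factors: the explicit lower bound.** The location parameters only translate $A^{\mathsf T}B$ on the left and right. Therefore
$$\frac1{\Lambda_d^{\rm Cay}}=\sup_{(\kappa_1,\kappa_2)\ne0}\frac{\mathcal W_1(c_{\kappa_1}*c_{\kappa_2},\mu)}{D(c_{\kappa_1})+D(c_{\kappa_2})}.\tag{13}$$
The isotropic case of Theorem 3 gives the stated lower bound.

For the rest we use three known facts about independent $U,V\sim\mu$.

* **(F1)** The $\lfloor d/2\rfloor$ rotation angles of $U$ in $[0,\pi]$ have intensity $\frac1{2\pi}\big(d-1+(-1)^d\frac{\sin(d-1)\theta}{\sin\theta}\big)$ [17]. Integration gives $\mathbb E\operatorname{tr}U^k\in\{0,1\}$ for all $k\ge1$.
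* **(F2)** As $d\to\infty$, $\operatorname{tr}U$ converges in law to $\mathcal N(0,1)$, and $\operatorname{tr}U^2$ is tight [18].
* **(F3)** For each fixed nontrivial reduced word $w$, $d^{-1}\operatorname{tr}w(U,V)\to0$ in probability. This is asymptotic freeness on $O(d)$ [19], conditioned on the event that both determinants are $1$.

**Cayley factors: upper bounds.** Fix $d$, and let $a=(d-1)\kappa\to0$. By (6) and Schur orthogonality,
$$c_\kappa=1+a\operatorname{tr}+O(a^2),\qquad D(c_\kappa)=\frac{a^2}2+O(a^3),\qquad c_\kappa*c_\kappa=1+\frac{a^2}d\operatorname{tr}+O(a^3).\tag{14}$$
Hence, for every nonconstant Lipschitz function $\phi$,
$$\frac1{\Lambda_d^{\rm Cay}}\ge\frac{\mathbb E[\phi(U)\operatorname{tr}U]}{d\operatorname{Lip}(\phi)}.$$
Taking $\phi=\operatorname{tr}$ gives $\Lambda_d^{\rm Cay}\le\sqrt2d^{3/2}$.

Next take $\phi(P)=\psi(\operatorname{tr}P)\,(1-|\operatorname{tr}P^2|/\sqrt d)_+$, where $\psi$ clips to $[-d^{1/4},d^{1/4}]$. Since $|\nabla\operatorname{tr}P|^2=d-\operatorname{tr}P^2$ and $|\nabla\operatorname{tr}P^2|\le2\sqrt{2d}$,
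$$\operatorname{Lip}(\phi)\le\sqrt{d+\sqrt d}+2\sqrt2\,d^{1/4}=(1+o(1))\sqrt d.$$
The variable $\phi(U)\operatorname{tr}U$ is nonnegative. By (F2) and Fatou's lemma, its mean is at least $1-o(1)$. Thus $\Lambda_d^{\rm Cay}\le(1+o(1))d^{3/2}$.

**Cayley factors: the asymptotic lower bound.** Put $\alpha(\kappa)=-\log(1-\kappa^2)$. From (6) and $I-\kappa T_\kappa(U)=(1-\kappa^2)(I+\kappa U)^{-1}$,
$$D(c_\kappa)=N\alpha(\kappa)+(d-1)\sum_{k\ge1}\frac{(-1)^{k-1}\kappa^k}k\,\mathbb E\operatorname{tr}U^k\ge\frac{(d-1)^2}2\,\alpha(\kappa).\tag{15}$$
The inequality holds because, by (F1), the series is at least $-\alpha(\kappa)/2$. In view of (13), it suffices to prove
$$\mathcal W_1(c_{\kappa_1}*c_{\kappa_2},\mu)\le(1+o(1))\frac{\sqrt d}2\big(\alpha(\kappa_1)+\alpha(\kappa_2)\big)\tag{16}$$
uniformly in the parameters. By compactness, we need only check (16) along sequences with $d\to\infty$ and $\kappa_i\to\rho_i\in[0,1]$. If some $\rho_i=1$, the diameter bound proves it. Two cases remain.

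**Case 1: $\rho_1=\rho_2=0$.** Let $\kappa=\max(\kappa_1,\kappa_2)\le1/2$. All implied constants in this case are absolute. For $0\le r\le\kappa_1$, put $A=T_r(U)$, $B=T_{\kappa_2}(V)$ and $Z=AB$. At $r=0$, $Z$ is uniform, and direct differentiation gives $\partial_rZ=(A^{\mathsf T}-A)Z/(1-r^2)$. Testing against smooth $1$-Lipschitz functions,
$$\mathcal W_1(c_{\kappa_1}*c_{\kappa_2},\mu)\le\int_0^{\kappa_1}\frac{\mathbb E\,\big|\mathbb E(A^{\mathsf T}-A\mid Z)\big|}{1-r^2}\,dr.\tag{17}$$

Given $Z=z$, the density of $A$ is
$$\nu(x)\propto\det(I-rx)^{1-d}\det(I-\kappa_2z^{\mathsf T}x)^{1-d}.$$
Put $M=rI+\kappa_2z$. Differentiating the determinants gives
$$S_\nu(x)=(d-1)\big(Mx^{\mathsf T}-xM^{\mathsf T}+O(\kappa^2)\big),$$
with the error measured in operator norm. Integration by parts and the first identity in (2) give $(d-1)\mathbb E_\nu x=\mathbb E_\nu[S_\nu(x)x]$. Hence
$$\mathbb E_\nu x=M-\mathbb E_\nu[xM^{\mathsf T}x]+O(\kappa^2).$$

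By (4) and (5), $\mathcal W_2(\nu,\mu)\le2\sqrt{\mathcal I(\nu)}/(d-2)=O(\kappa\sqrt d)$. The map $x\mapsto xM^{\mathsf T}x$ is $O(\kappa)$-Lipschitz in Frobenius norm, and its mean under $\mu$ is $M/d$. It follows that
$$\big\|\mathbb E_\nu x-(1-1/d)M\big\|_F=O(\kappa^2\sqrt d).$$
Taking skew-symmetric parts,
$$\big|\mathbb E(A^{\mathsf T}-A\mid Z)\big|\le\kappa_2|Z^{\mathsf T}-Z|+O(\kappa^2\sqrt d).$$
Also $\|Z-UV\|=O(\kappa)$, the product $UV$ is uniform, and $\mathbb E|U^{\mathsf T}-U|^2=d-1$. So $\mathbb E|Z^{\mathsf T}-Z|\le(1+O(\kappa))\sqrt d$. The right side of (17) is therefore at most $\sqrt d\,(\kappa_1\kappa_2+O(\kappa^3))$. Since $\alpha(\kappa_i)\ge\kappa_i^2$, this proves (16).

**Case 2: $\rho_1,\rho_2<1$, not both zero.** Put $\rho=\rho_1\rho_2$ and $Z=T_{\kappa_1}(U)T_{\kappa_2}(V)$. We have
$$T_\kappa(U)=\kappa I+(1-\kappa^2)\sum_{k\ge1}(-\kappa)^{k-1}U^k.\tag{18}$$
For fixed $k$, the matrix $Z^k-(\kappa_1\kappa_2)^kI$ is thus a series of nonempty positive words in $U,V$, with uniformly summable coefficients. By (F3), $d^{-1}\operatorname{tr}Z^k\to\rho^k$ in probability.

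The numbers $\rho^k$ are the moments of $T_\rho(e^{i\theta})$ for a uniform point $e^{i\theta}$ of the circle. So the empirical law of the rotation angles of $Z$ converges in probability to the image of the uniform law on $[0,\pi]$ under the increasing map
$$\theta\mapsto\arg T_\rho(e^{i\theta})=\theta+2\sum_{k\ge1}\frac{(-\rho)^k}k\sin k\theta.$$
The same statement with $\rho=0$ holds for a uniform rotation.

Both laws are isotropic. Each is therefore obtained by conjugating a block diagonal rotation, with its angles in increasing order, by an independent uniform element of $O(d)$. Couple them by using the same element. Their distance is then at most the Euclidean distance between the two vectors of $\lfloor d/2\rfloor$ angles. The angles are bounded, so convergence of quantiles and Parseval's identity give
$$\limsup\frac{\mathcal W_2(Z,\mu)}{\sqrt d}\le\Big(\sum_{k\ge1}\frac{\rho^{2k}}{k^2}\Big)^{1/2}\le\sum_{k\ge1}\frac{\rho_1^k\rho_2^k}k\le\frac{\alpha(\rho_1)+\alpha(\rho_2)}2.$$
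The last expression is positive, so (16) follows. ∎

## Appendix D: Network Calculations

**Proof of Proposition 3.** Put $w_t=\|W_{t,1}\|\|W_{t,2}\|$, and use the norms
$$\|Y\|_\infty=\max_u\frac{\|Y_u\|_F}{\sqrt{n_u}},\qquad\|Y\|_1=\sum_u\sqrt{n_u}\,\|Y_u\|_F.$$
The operator $\Delta_{\mathcal F}$ has norm at most $2$ in each. Layer $t$ therefore fixes $0$ and is $(1+2w_t)$-Lipschitz in each. In particular,
$$\|X_t\|_\infty\le Rn_{\min}^{-1/2}\prod_{s<t}(1+2w_s).$$

Move one transport in layer $t$ by distance $r$. Its change in operator norm is at most $r$, and only the two endpoints are affected in that layer. Thus $X_{t+1}$ changes by at most $2rw_t\|X_t\|_\infty$ in $\|\cdot\|_1$. The later layers multiply this by at most $\prod_{s>t}(1+2w_s)$.

Each coordinate of log-softmax is $\sqrt2$-Lipschitz. So $\ell$ is $\sqrt2\|W\|n_{\min}^{-1/2}$-Lipschitz in the final features with respect to $\|\cdot\|_1$. Multiplying these bounds gives $\operatorname{Lip}(\ell)\le\sqrt2\Gamma/n_{\min}$. The last claim follows from Theorem 1 and Proposition 1. ∎

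**Proof of Proposition 4.** Let $K$ be the KL divergence of one sheaf from its prior. Since $\ell\le0$, we have $\lambda LK\le m\log C$. The Laplacians are functions of the independent transports. By Proposition 2, their joint divergence is at most
$$L\sum_eD(P_e)\le\frac{c_0L}{\log d}\sum_eD(A_e)D(B_e)\le\frac{c_0LK^2}{4\log d}.$$
Substituting the bound on $K$ completes the proof. ∎

**Proof of Proposition 5.** For part 1, give $P_j$ the law of the original product $A_j^{\mathsf T}B_j$ and apply (3).

For part 2, put $G=\mathbb E_\pi[\ell P_j]$. For uniform $M$, the variable $\operatorname{tr}GM^{\mathsf T}$ has mean zero and variance $\|G\|_F^2/d>0$. It is therefore positive for some $M\in SO(d)$. Let $P_j\sim\mathcal C_d(M,\kappa)$ and leave the other transports uniform. By (14), the objective increases by $a\operatorname{tr}GM^{\mathsf T}+O(a^2)$, which is positive for small $a=(d-1)\kappa>0$.

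For part 3, we have $\operatorname{Lip}(\ell)\le d^{3/2}/\sqrt2$. This is below $\Lambda_d^{\rm Cay}$ for large $d$, so Proposition 1 gives the first assertion. Now let every $P_j\sim\mathcal C_d(I,\kappa)$ with $\kappa=2/5$. By (15), (18) and (F1), the gain per edge over the prior is
$$\frac{d^2}2\big(\kappa+\log(1-\kappa^2)\big)+O(d).$$
The coefficient of $d^2$ exceeds $0.11$, which proves the second assertion. ∎
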